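\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Exc}{\mathrm{Exc}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Generalization Bounds for Clustering by Learnt Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

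\begin{abstract}
Clustering by unsupervised classification searches all labelings of a sample for one that a similarity-based classifier predicts well. We determine when this search generalizes if the similarity is itself learnt from the data. Let an arbitrary procedure learn a similarity with bounded row sums from each subsample of $m$ out of $n$ points, and minimize the average cut over all labelings. We prove that the worst-case generalization gap and the minimax excess risk over all measurable classifiers are both of order $\min\{1,\sqrt{m\log m/n}\}$. No kernel structure, stability or distributional assumption is needed. For criteria whose terms involve $q$ labels, such as the error of a vote among $q-1$ learnt neighbors, we identify both quantities up to constant factors with a Rademacher complexity that governs $q$-query locally decodable codes. Consequently, votes of three neighbors can require more than $m\polylog m$ unlabeled points. Moreover, $m^{1+o(1)}$ points suffice for every fixed $q$ and accuracy if and only if constant-query locally decodable codes of polynomial length do not exist.
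\end{abstract}

\section{Introduction}

Similarity-based clustering scores a partition by the similarity that it cuts, and the similarity is usually tuned to the data at hand. Yang and Li~\cite{YL} give this practice a statistical reading. Each candidate partition, called a hypothetical labeling, trains a similarity-based classifier. An error bound for that classifier is a cut in a \emph{discriminative similarity}, and the labeling and the similarity are chosen to make the bound small. Searching for labels that are easy to learn is also the principle of maximum margin clustering~\cite{Xu} and of recent methods built on pretrained representations~\cite{GB}.

The analysis in~\cite{YL} models the hypothetically labeled points as an i.i.d.\ sample, and it takes the similarity function of the classifier to be fixed in advance. In use, the labels are selected from exponentially many candidates after the data have been seen, and the similarity is learnt from the same data. A small value of the objective could therefore be an artifact of the sample. This paper asks how much unlabeled data is needed to rule that out. We separate two sample sizes: the similarity is learnt on subsamples of size $m$, and a labeling of all $n$ points is scored by its average performance on those subsamples.

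\subsection{Contributions and Main Results}

Firstly, we settle the question for cuts. For every procedure that learns a similarity with bounded row sums, every labeling of the sample extends to a classifier whose population cut is larger by at most $O(\sqrt{m\log m/n})$ in expectation. This rate is optimal for the search, and no other method has a smaller worst-case excess risk (Theorem~\ref{thm:cut}). A similarity fixed in advance gives $O(\sqrt{m/n})$, so learning the similarity costs a factor $\log m$ in sample size. The same threshold $n\asymp m\log m$ is sharp for consensus clustering (Proposition~\ref{prop:consensus}).

Secondly, we treat criteria that are not cuts, such as the actual error of a vote. If each term of the criterion involves $q$ labels, the optimal rate is $\tau_q(m,\lceil n/m\rceil)$, a Rademacher complexity of forms of degree $q$ (Theorem~\ref{thm:main}). This makes the sample complexity of the search equivalent to the length of $q$-query locally decodable codes, in both directions (Theorem~\ref{thm:codes}). For $q\ge3$ we identify the rate but do not evaluate it. Evaluating it would determine the optimal length of those codes.

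\subsection{Connection to Related Works}

Consistency of similarity-based clustering has been studied for a fixed similarity, either through its spectrum~\cite{LBB} or for a class of partitions of bounded complexity~\cite{Cl}. Optimizing over \emph{all} labelings of a sample is the subject of subsampling theorems for constraint satisfaction~\cite{GGR,AFKK}, which extend to sparse instances~\cite{FS,BHHS}. The optimal rate $n^{-1/2}$ for dense instances of fixed arity was obtained by Bender and Krauthgamer~\cite{BK} for cuts and by Bei and Wu~\cite{BW} in general. Bernasconi et al.~\cite{BCCFM} obtain sample sizes polynomial in the arity, and Blanc and Valiant~\cite{BV} prove a related polynomial equivalence between adaptive and oblivious corruptions of a sample.

Our proofs use two ideas from earlier work. The link between Rademacher averages of smooth polynomials and locally decodable codes is due to Bri\"et, Dvir and Gopi~\cite{BDG}, and Appendix~\ref{app:codes} adapts their argument. The step that handles a fixed kernel (Lemma~\ref{lem:sweep}) is a constructive sparse subsampling theorem. It follows the enumeration of labels on a small subsample in~\cite{GGR,FS} and the greedy labeling of Mathieu and Schudy~\cite{MS}, and we do not claim its rate as new. The new parts are the reduction from a learnt kernel to a fixed one and the matching lower bounds.

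Section~\ref{sec:sig} explains why existing bounds do not apply, and Section~\ref{sec:setup} defines the problem. Section~\ref{sec:bound} states the generalization bounds, and Section~\ref{sec:app} applies them to clustering. All proofs are in the appendix.

\section{Significance over Existing Generalization and Subsampling Bounds}\label{sec:sig}

Three standard tools suggest themselves. Uniform convergence needs a small class of labelings, whereas the search ranges over all of them. Stability arguments need each point to have little effect, whereas one point may change a learnt similarity completely, for instance by being chosen as a pivot or by changing the outcome of a model selection step. Subsampling theorems for fixed arity need each constraint to be determined by its own variables, whereas a learnt similarity between two points depends on all $m$ points.

One can regard the whole criterion as a single constraint of arity $m$ and apply~\cite{BCCFM}. However, any theorem that uses only the arity requires $n=\Omega(m^2)$, as Remark~\ref{rem:unsmooth} shows.

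\textbf{Significance.} We allow arbitrary dependence on the unlabeled points and restrict only the way in which labels enter the criterion. For cuts, this brings the sample size down to the optimal $m\log m$. It also gives a statistical reason for a step in~\cite{YL}, where the empirical loss of the classifier is replaced by a pairwise upper bound. A pairwise criterion can always be searched with $O(m\log m)$ points, while the error of a vote among three learnt neighbors cannot be searched with $m\polylog m$ points in the worst case.

\section{Problem Setup}\label{sec:setup}

Fix integers $q,c\ge2$, and let $n\ge m\ge4q$. The letter $C$ denotes a positive constant depending only on $q$ and $c$, and $\asymp$ hides such constants. Data are drawn from an unknown distribution $P$ on a measurable space $\cX$. A labeled point is $z=(x,y)\in\cX\times[c]$. All maps are measurable, and $\avg$ denotes a uniform average.

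\begin{definition}\label{def:criterion}
A \emph{$q$-local criterion} on $m$ points is a function
\[
\Phi(z_1,\dots,z_m)=\avg_{J\subset[m],\,|J|=q}\ \omega(z_J;x_{[m]\setminus J}),
\]
where $\omega$ is symmetric in its $q$ labeled arguments and in its $m-q$ unlabeled arguments. Writing $\bar\omega$ for the maximum of $|\omega|$ over the labels, we require the \emph{smoothness} condition
\begin{equation}\label{eq:smooth}
\avg_{J\ni j}\ \bar\omega(x_J;x_{[m]\setminus J})\le1\qquad\text{for all }x_1,\dots,x_m\text{ and all }j\in[m].
\end{equation}
\end{definition}

Thus $|\Phi|\le1$, and no single label carries much weight. \textbf{Nothing is assumed about how the criterion depends on the unlabeled points.} Two examples motivate the definition. In both, a procedure that depends on the order of its input is applied after a random shuffle, and internal randomness is averaged out.

\emph{Learnt similarity.} Let any procedure map $x_1,\dots,x_m$ to a symmetric matrix $S$ with $\sum_j|S_{ij}|\le1$ for every $i$. Then
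\begin{equation}\label{eq:cut}
\Phi=\frac1m\sum_{i,j}S_{ij}\,\ind\{y_i\ne y_j\}
\end{equation}
is a $2$-local criterion, with $\omega=(m-1)S_{ij}\ind\{y_i\neq y_j\}$. Negative entries are allowed, so that one can subtract a chance level and exclude the trivial partition.

\emph{Votes.} Let a classifier predict $y_i$ from the labels of $q-1$ other points. These points and the prediction rule are selected by looking at $x_1,\dots,x_m$ only. Suppose each point is selected by at most $\kappa$ others in expectation. Then the leave-one-out error, divided by $1+\kappa$, is a $q$-local criterion.

A classifier $f$ is a possibly randomized map from $\cX$ to $[c]$. Its risk is $L(f)=\E\,\Phi(Z_1,\dots,Z_m)$, where the $Z_i=(X_i,f(X_i))$ are i.i.d.\ and $X_i\sim P$. Let $L^*=\inf_fL(f)$ over all classifiers. Given a sample $X_1,\dots,X_n$, a hypothetical labeling $\by\in[c]^n$ has score
\[
\hL(\by)=\avg_{T\subset[n],\,|T|=m}\Phi\big((X_i,y_i)_{i\in T}\big).
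\]
Labeling the sample by a fixed classifier shows that $\E\min_\by\hL(\by)\le L^*$. We study the generalization gap of the search and the minimax excess risk,
\[
\Gap_q(m,n)=\sup_{\Phi,P}\Big[L^*-\E\min_\by\hL(\by)\Big],\qquad
\Exc_q(m,n)=\sup_\Phi\inf_{\hat f}\sup_P\Big[\E L(\hat f)-L^*\Big].
\]
Here $\Phi$ ranges over $q$-local criteria on all spaces $\cX$, and $\hat f$ over all methods that know $\Phi$ and see $2n$ unlabeled points.

\section{Generalization Bound for the Search over Labelings}\label{sec:bound}

\subsection{Generalization Bound}

\begin{definition}
A \emph{smooth form} of degree $q$ in $N$ variables is a polynomial $\Psi(\xi)=\sum_{|J|=q}\beta_J\prod_{j\in J}\xi_j$ with $\sum_{J\ni j}|\beta_J|\le1/N$ for every $j\in[N]$. With independent uniform signs $\sigma_s$, define
\[
\tau_q(N,t)=\max_{\Psi_1,\dots,\Psi_t\text{ smooth}}\ \E\max_{\xi\in\{\pm1\}^N}\frac1t\sum_{s=1}^t\sigma_s\Psi_s(\xi).
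\]
\end{definition}

\begin{lemma}\label{lem:tau}
Let $N\ge q$ and $\Gamma(t)=t\,\tau_q(N,t)$.
\begin{enumerate}
\item[(a)] $\Gamma(t')\le\lceil t'/t\rceil\,\Gamma(t)$ for all $t,t'$.
\item[(b)] $\Gamma(t)\ge\frac12\sqrt{t/t'}\,\Gamma(t')$ for $t'\le t$, and $\tau_q(N,t)\ge1/(4q\sqrt t)$.
\item[(c)] Let $F_s(y)=\sum_{|J|=q}\phi_{s,J}(y_J)$ be functions of at most $N$ labels in $[c]$, with $\sum_{J\ni j}\|\phi_{s,J}\|_\infty\le1/N$ for all $s,j$. Then $\E\max_y\frac1t\sum_{s\le t}\sigma_sF_s(y)\le c^q\,\tau_q(N,t)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $t=\lceil n/m\rceil$ and $\tau=\tau_q(m,t)$.
\begin{enumerate}
\item[(a)] For every $q$-local criterion, every $P$, and every labeling $\by$ chosen after seeing the sample, Algorithm~\ref{alg} uses $n$ further unlabeled points and returns a classifier $\hat f$ with
\[
\E L(\hat f)\le\E\hL(\by)+C\tau .
\]
\item[(b)] There are a criterion and a distribution for which $L(f)=0$ for every classifier $f$, but $\E\min_\by\hL(\by)\le-\tau/C$.
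\item[(c)] There is a criterion for which every method that sees $2n$ unlabeled points has $\E L(\hat f)-L^*\ge\tau/C$ for some $P$.
\end{enumerate}
Consequently,
\[
\Gap_q(m,n)\asymp\Exc_q(m,n)\asymp\tau_q\big(m,\lceil n/m\rceil\big).
\]
\end{theorem}

The last statement follows by applying (a) to a minimizer of $\hL$, since $\E\min\hL\le L^*\le\E L(\hat f)$.

\begin{remark}
The difficulty in (a) is that each sample point plays two roles: it carries a label, and it influences the similarity between other points. The proof removes the second role. If half of a subsample is held fixed, the criterion restricted to that half is a smooth function of its labels, whatever the other half may be. The other half can therefore be replaced by a population average at cost $C\tau$. A second replacement removes the remaining dependence and leaves a fixed kernel. For (b) and (c), about $n/m$ rare points each select one smooth form, and the labeling fits all the selected forms at once.
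\end{remark}

\subsection{Clustering by Learnt Similarity}

\begin{theorem}\label{thm:cut}
For every fixed number of classes,
\[
\Gap_2(m,n)\asymp\Exc_2(m,n)\asymp\min\Big\{1,\sqrt{\frac{m\log m}{n}}\Big\}.
\]
The upper bounds hold for every learnt similarity in~\eqref{eq:cut}. For $c=2$, the lower bounds are attained by criteria of that form.
\end{theorem}

In particular, no distribution-free guarantee is possible when the similarity is learnt on the whole sample or on a constant fraction of it. Subsamples of size $o(n/\log n)$ always suffice.

\subsection{Clustering by Votes}

Let $K_q(N,\varepsilon)$ be the largest $k$ for which there is an encoding $\{\pm1\}^k\to\{\pm1\}^N$ with the following property. For each $s\in[k]$, a randomized nonadaptive decoder reads at most $q$ positions and reads each fixed position with probability at most $q/N$. On the encoding of any message $b$, it outputs a sign $D$ with $\E[b_sD]\ge\varepsilon$. These are the smooth codes of Katz and Trevisan~\cite{KT}. They show that, up to constant changes of the parameters other than $q$, $k$ and $N$, such codes are the same as $q$-query locally decodable codes.

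\begin{theorem}\label{thm:codes}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] If $n\le m\,K_q(m,C\varepsilon)$, then $\Gap_q(m,n)$ and $\Exc_q(m,n)$ are at least $\varepsilon$.
\item[(b)] If $n\ge Cm\,\varepsilon^{-2}\log(2/\varepsilon)\,\big(1+K_q(m,\varepsilon/C)\big)$, then both are at most $\varepsilon$.
\end{enumerate}
For $c=2$ and $q=4$, the lower bound is attained by the leave-one-out error of a signed majority vote of three learnt neighbors.
\end{theorem}

Hence $m^{1+o(1)}$ points suffice for all fixed $q$ and $\varepsilon$ exactly when there is no family of constant-query locally decodable codes of polynomial length.

The following published bounds hold for sufficiently small fixed $\varepsilon$. Efremenko's codes~\cite{Ef} give $K_3(N,\varepsilon)\ge g(N)$, where $g(N)=\exp\big(\Omega((\log\log N)^2/\log\log\log N)\big)$ grows faster than every power of $\log N$. In the other direction, $K_3(N,\varepsilon)\le N^{1/3}\polylog N$~\cite{AGKM} and $K_q(N,\varepsilon)\le N^{1-1/\lceil q/2\rceil}\polylog N$~\cite{KdW}. Table~\ref{tab} lists the consequences. Any improvement for codes transfers to the search over labelings, and conversely.

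\begin{table}[h]
\centering
\caption{Worst-case number of unlabeled points for a small fixed generalization gap.}\label{tab}
\begin{tabular}{lll}
\toprule
Criterion & Necessary & Sufficient\\
\midrule
Kernel fixed in advance (Lemma~\ref{lem:sweep}) & $m$ & $O(m)$\\
Learnt similarity, $q=2$ & $\Omega(m\log m)$ & $O(m\log m)$\\
$3$-local criterion & $m\,g(m)$ & $m^{4/3}\polylog m$\\
Vote of three learnt neighbors, $q=4$ & $m\,g(m)$ & $m^{3/2}\polylog m$\\
\bottomrule
\end{tabular}
\end{table}

\section{Application to Data Clustering}\label{sec:app}

Algorithm~\ref{alg} turns a labeling of the sample into a classifier. It replaces the sample points one at a time by fresh points, and gives each fresh point the label that the criterion prefers. For~\eqref{eq:cut}, each rule $f_s$ is a similarity-based classifier: it assigns $x$ to the class with the largest total learnt similarity to $x$, averaged over subsamples.

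\begin{algorithm}[h]
\caption{Extension of a hypothetical labeling}\label{alg}
\begin{algorithmic}
\State Input: a list $(X_i,y_i)_{i\le n}$ and fresh unlabeled points $X'_1,\dots,X'_n$.
\For{$s\gets1$ to $n$}
\State Choose $I_s$ uniformly among the positions not yet replaced.
\State For $x\in\cX$, let $f_s(x)$ be the smallest label $a$ minimizing $\hL$ of the list with $(x,a)$ at $I_s$.
\State Put $(X'_s,f_s(X'_s))$ at position $I_s$.
\EndFor
\State Output $\hat f$, which labels $x$ by $f_s(x)$ for a uniformly random $s\in[n]$.
\end{algorithmic}
\end{algorithm}

\textbf{Discriminative similarity.} The kernel similarity of~\cite{YL} is $2(\alpha_i+\alpha_j-\lambda\alpha_i\alpha_j)K_{ij}$, with $\alpha$ in the simplex, $0\le K_{ij}\le1$ and $0\le\lambda\le2$. If the weights are capped at $\kappa/m$, its row sums are at most $2(\kappa+1)$. Theorem~\ref{thm:cut} then applies however the weights and the kernel are learnt from the unlabeled subsample, including by running the algorithm of~\cite{YL} on it. More generally, any symmetric similarity with absolute row sums $d_i$ becomes admissible after division by $\max(d_i,d_j)$. The theorem does not cover weights that are refitted, on each subsample, to the very labeling being scored.

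\textbf{Consensus clustering.} Consensus methods run a base clustering algorithm on many subsamples and look for a partition that agrees with the results~\cite{Monti}. They are known empirically to report clusters in data that have none~\cite{Sen}. Let $M_{ij}$ be the reciprocal of the cluster size if the base algorithm puts $x_i$ and $x_j$ together, and $0$ otherwise. The chance-corrected consensus criterion is
\begin{equation}\label{eq:consensus}
\Phi=\frac1m\sum_{i,j}\Big(M_{ij}-\frac1m\Big)\ind\{y_i\ne y_j\}.
\end{equation}

\begin{proposition}\label{prop:consensus}
For every base algorithm, with any number of base clusters, criterion~\eqref{eq:consensus} has generalization gap at most $C\sqrt{m\log m/n}$. For $c=2$ and $m\le n\le\frac m2\lfloor\frac12\log_2m\rfloor$, there are a base algorithm and a distribution with gap at least $1/(4e)-o(1)$ as $m\to\infty$.
\end{proposition}

\textbf{Computational complexity.} These results are statistical. The score averages over all subsamples, and we give no efficient way to compute or minimize it. Theorem~\ref{thm:main}(a) does hold for every labeling, so the output of any heuristic search inherits the guarantee.

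\section{Conclusion}

We determined, up to constant factors, how far a search over hypothetical labelings can overfit a smooth local criterion learnt from the same data. For cuts the answer is $\min\{1,\sqrt{m\log m/n}\}$, and a greedy extension of the best labeling is minimax optimal. For criteria involving three or more labels, the required sample size is equivalent to the length of locally decodable codes.

\appendix

\section{Connection to Locally Decodable Codes}\label{app:codes}

We use the following standard bound throughout. If $\mathcal V\subset\mathbb R^k$ is finite and its vectors have Euclidean norm at most $\rho$, then
\begin{equation}\label{eq:massart}
\E\max_{v\in\mathcal V}\sum_i\sigma_iv_i\le\rho\sqrt{2\log|\mathcal V|}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:codes}]
By Theorem~\ref{thm:main}, it suffices to compare $\tau_q(m,t)$ with $K_q$. The statement about votes is proved in Appendix~\ref{app:realize}.

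(a) Suppose $t\le K_q(m,\delta)$. Fixing the surplus message bits gives a code with $t$ bits. Pad each query set to size $q$ with uniformly random further positions. Each position is then read with probability at most $2q/m$. The mean output $F_s$ of the $s$-th decoder, divided by $2q$, satisfies the hypothesis of Lemma~\ref{lem:tau}(c) with two labels. The encoding of $\sigma$ has $\sigma_sF_s\ge\delta$ for every $s$. Hence $\delta\le2^{q+1}q\,\tau_q(m,t)$, which gives (a).

(b) We use Theorem 1 of~\cite{MV}. There are absolute constants $c_0,C_0>0$ such that, for $0<\delta<1$, every subset of $\mathcal V\subset[-1,1]^t$ that is $\delta$-separated in the normalized Euclidean norm has at most $(2/\delta)^{C_0k}$ elements. Here $k$ is the largest size of a set $O\subset[t]$ admitting levels $r_s$ such that, for every $b\in\{\pm1\}^O$, some $v\in\mathcal V$ has $b_s(v_s-r_s)\ge c_0\delta$ for all $s\in O$.

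Suppose $\tau_q(m,t)\ge2\delta$, witnessed by $\Psi_1,\dots,\Psi_t$ with coefficients $\beta_{s,J}$. Let $\mathcal V=\{(\Psi_s(\xi))_{s\le t}:\xi\in\{\pm1\}^m\}$. A maximal $\delta$-separated subset $\mathcal N$ is a $\delta$-net, so~\eqref{eq:massart} gives $2\delta\le\delta+\sqrt{2\log|\mathcal N|/t}$. Therefore
\[
k\ge\frac{\delta^2t}{2C_0\log(2/\delta)}.
\]
Encode $b\in\{\pm1\}^O$ by a vector $\xi$ with $b_s(\Psi_s(\xi)-r_s)\ge c_0\delta$ for all $s\in O$. Necessarily $|r_s|\le1$.

To decode $b_s$, select $J$ with probability $q|\beta_{s,J}|$ and set $\gamma=\sgn(\beta_{s,J})\prod_{j\in J}\xi_j/q$. These probabilities sum to at most $1$, and with the remaining probability we set $\gamma=0$. Output a sign with mean $(\gamma-r_s)/2$. Since $\E\gamma=\Psi_s(\xi)$, the output has correlation at least $c_0\delta/2$ with $b_s$. Each position is read with probability at most $q/m$. Thus $K_q(m,c_0\delta/2)\ge k$, and (b) follows by contraposition.
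\end{proof}

\section{Tightness of the Bound}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:lower}

Let $\Psi_1,\dots,\Psi_k$ attain $\tau_q(m,k)$, with coefficients $\beta_{s,J}$. The space $\cX$ is the disjoint union of the \emph{types} $[m]$ and the \emph{keys} $[k]\times\{\pm1\}$. With probability $1/m$, a point is a key drawn from a law $Q$. Otherwise it is a uniformly random type. Read label $1$ as the sign $+1$ and every other label as $-1$.

Given $m$ labeled points, call $J\subset[m]$ \emph{present} if each type in $J$ occurs exactly once. Write $\xi_j$ for the sign of the point of such a type $j$. If the points contain exactly one key $(s,\eta)$, set
\begin{equation}\label{eq:hard}
\Phi=\eta\sum_{J\text{ present}}\beta_{s,J}\prod_{j\in J}\xi_j,
\end{equation}
and otherwise set $\Phi=0$. The left side of~\eqref{eq:smooth} is at most $\binom mq\big/\big(m\binom{m-1}{q-1}\big)=1/q$, so $\Phi$ is a $q$-local criterion.

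The probability that there is exactly one key and that a given $J$ is present equals
\[
\pi=\Big(1-\frac1m\Big)^{m-1}\,\frac{(m-1)\cdots(m-q)}{m^q}\Big(1-\frac qm\Big)^{m-1-q}\ge\frac1C .
\]
If $\bar\xi_j$ is the mean sign that $f$ gives to type $j$, multilinearity yields
\begin{equation}\label{eq:hardrisk}
L(f)=\pi\,\E_{(s,\eta)\sim Q}\big[\eta\,\Psi_s(\bar\xi)\big].
\end{equation}

\begin{proof}[Proof of (b)]
Take $k=t$ and let $Q$ be uniform. Then $L(f)=0$ for all $f$. If the sample contains exactly one key with index $s$, let $b_s$ be its sign. Otherwise let $b_s$ be an independent uniform sign. Choose $\xi(b)\in\{\pm1\}^m$ minimizing $\sum_sb_s\Psi_s(\xi)$, give every point of type $j$ the sign $\xi(b)_j$, and give keys the label $1$.

This rule is symmetric in the sample, so $\E\hL(\by)=\E\Phi(Z_1,\dots,Z_m)$. Condition on the first $m$ points containing exactly one key $(s,\eta)$. The types of the other points are independent of $b$. With probability $\pi'=(1-1/(mt))^{n-m}\ge1/4$, no other key in the sample has index $s$. In that case $b_s=\eta$, and $b$ is uniform given $s$. In the opposite case $b$ is independent of $\eta$, which contributes zero. Hence
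\[
\E\hL(\by)=\pi\pi'\,\E\,\frac1t\sum_sb_s\Psi_s(\xi(b))=-\pi\pi'\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
Take $k=64t$ and $\Gamma(\cdot)$ as in Lemma~\ref{lem:tau} with $N=m$. Draw $b\in\{\pm1\}^k$ uniformly, and let $Q$ be uniform on $\{(s,b_s):s\in[k]\}$. By~\eqref{eq:hardrisk} and Lemma~\ref{lem:tau}(b),
\[
\E_bL^*=-\pi\,\Gamma(k)/k\le-4\pi\,\Gamma(t)/k .
\]
Let $O$ be the set of key indices among the $2n$ observed points, so that $\E|O|\le2t$. Given $O$, the signs $b_s$ are uniform, and those with $s\notin O$ are independent of $\hat f$. By~\eqref{eq:hardrisk} and Lemma~\ref{lem:tau}(a),
\[
\E L(\hat f)\ge-\frac\pi k\,\E\,\Gamma(|O|)\ge-\frac\pi k\,\E\Big(1+\frac{|O|}t\Big)\Gamma(t)\ge-\frac{3\pi}k\,\Gamma(t).
\]
The excess risk, averaged over $b$, is therefore at least $\pi\Gamma(t)/k=\pi\tau/64$.
\end{proof}

\begin{remark}\label{rem:unsmooth}
Smoothness cannot be dropped. Take $k=\lfloor m/q\rfloor$, and let the $\Psi_s$ be monomials with coefficient $1$ on disjoint sets of variables. Then~\eqref{eq:hard} still satisfies $|\Phi|\le1$. The proof of (b), with $k$ in place of $t$, gives a gap of at least $\pi/4$ whenever $n\le mk$. So a bound in terms of the arity $m$ alone requires $n=\Omega(m^2)$.
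\end{remark}

\subsection{Realization by Cuts and Votes}\label{app:realize}

Let $c=2$. For $q=2$, the identity $\xi_i\xi_j=1-2\cdot\ind\{y_i\ne y_j\}$ writes~\eqref{eq:hard} as the cut~\eqref{eq:cut} plus a term that does not involve the labels. The similarity is $-m\eta\beta_{s,J}$ on the two points of a present pair $J$. The label-free term affects neither the gap nor the excess risk.

For $q=4$, consider the following classifier. Suppose there is exactly one key $(s,\eta)$ and the query point has type $j$. Select a present set $J\ni j$ with probability $m|\beta_{s,J}|$. Draw signs $u_1,u_2,u_3$ uniformly subject to $u_1u_2u_3=\eta\sgn(\beta_{s,J})$. Predict the majority of $u_1\xi_{j_1},u_2\xi_{j_2},u_3\xi_{j_3}$, where $J=\{j,j_1,j_2,j_3\}$. In all other cases, toss a fair coin.

The majority of three signs is $\frac12(v_1+v_2+v_3-v_1v_2v_3)$. So the mean prediction given $J$ is $-\frac12\eta\sgn(\beta_{s,J})\xi_{j_1}\xi_{j_2}\xi_{j_3}$. Averaging over the $m$ query points, the leave-one-out error is exactly $\frac12+\Phi$. Each point is consulted by at most three others in expectation.

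\subsection{Proof of Proposition~\ref{prop:consensus}}

The matrix $(M_{ij}-1/m)$ has absolute row sums at most $2$, so the upper bound follows from Theorem~\ref{thm:cut}.

For the lower bound, let $d=\lfloor\frac12\log_2m\rfloor$. A point is a key with probability $1/m$ and a type otherwise. In both cases it carries a uniform element of $\mathbb F_2^d$. If a subsample contains exactly one key $s$, the base algorithm makes the key a singleton and groups the types by cosets of $\{0,s\}$. Otherwise it returns one cluster. Write the labels as signs, with overall mean $\bar y$ and mean $\bar y_B$ on a cluster $B$. Then
\[
\Phi=-\frac12\Big(\frac1m\sum_B|B|\,\bar y_B^2-\bar y^2\Big)\le0,
\]
and $\Phi=0$ unless there is exactly one key. That event has probability $\pi_1=(1-1/m)^{m-1}\ge1/e$.

Let $f$ give mean sign $\bar\xi_u$ to type $u$. Given the key and the clusters, the labels within a cluster are i.i.d., and there are at most $2^d+1$ clusters. So, given that there is exactly one key, the expectation of the expression in parentheses is at most
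\[
\avg_{u,s}\Big(\frac{\bar\xi_u+\bar\xi_{u+s}}2\Big)^2-\big(\avg_u\bar\xi_u\big)^2+O(2^d/m)\le\frac12+O(m^{-1/2}).
\]
Hence $L^*\ge-\pi_1/4-o(1)$.

The sample contains at most $d/2$ keys in expectation, so by Chebyshev's inequality it contains fewer than $d$ with probability $1-o(1)$. In that case, label the types by a nontrivial character of $\mathbb F_2^d$ that equals $1$ on every key of the sample. Whenever a subsample has exactly one key, all its clusters are monochromatic. The character depends only on the keys, so $\E\bar y^2=O(1/m)$ on such subsamples. Thus $\E\min\hL\le-\pi_1/2+o(1)$, and the gap is at least $\pi_1/4-o(1)$.\qed

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:tau}}

(a) Adding zero forms shows that $\Gamma$ is nondecreasing. It is subadditive because the maximum of a sum is at most the sum of the maxima.

(b) Repeat each of $t'$ optimal forms $p=\lfloor t/t'\rfloor\ge t/(2t')$ times. A sum of $p$ signs is a uniform sign times an independent magnitude, whose mean is at least $\sqrt{p/2}$ by Khintchine's inequality. Jensen's inequality over the magnitudes gives $\Gamma(t)\ge\sqrt{p/2}\,\Gamma(t')$. The smooth form with equal positive coefficients of the largest allowed size takes the value $1/q$ at the all-ones vector. Every form has mean zero, hence a nonnegative maximum. So $\Gamma(1)\ge1/(2q)$, and the second claim follows from the first.

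(c) Draw independent uniform labels $a_j\in[c]$ and put $\xi_j=\ind\{y_j=a_j\}$. Then
\[
F_s(y)=c^q\,\E_a\sum_J\phi_{s,J}(a_J)\prod_{j\in J}\xi_j .
\]
For fixed $a$, the sums are smooth forms in $N$ variables. Move the maximum inside $\E_a$, and note that a multilinear function on $[-1,1]^N$ attains its maximum at a vertex.\qed

\subsection{Proof of Theorem~\ref{thm:cut}}

A smooth form of degree $2$ is $\frac12\xi^\top B\xi$ for a symmetric matrix $B$ with absolute row sums at most $1/m$, so $\|B\|\le1/m$. The matrix Rademacher inequality~\cite{Tr} states that $\E\lambda_{\max}(\sum_s\sigma_sB_s)\le(2\|\sum_sB_s^2\|\log m)^{1/2}$ for symmetric $m\times m$ matrices. It gives $\tau_2(m,t)\le\sqrt{\log m/(2t)}$. Also $\tau_2\le1/2$.

For the converse we use the Hadamard code. Let $k=\lfloor\log_2m\rfloor$ and identify $2^k$ of the variables with $\{0,1\}^k$. Let $\Psi_s=\frac1m\sum\xi_u\xi_v$, summed over the edges $\{u,v\}$ of the cube in direction $s$. The choice $\xi_u=\prod_s\sigma_s^{u_s}$ gives $\sigma_s\Psi_s=2^{k-1}/m\ge1/4$ for every $s$. So $\tau_2(m,t)\ge1/4$ for $t\le k$, and Lemma~\ref{lem:tau}(b) gives $\tau_2(m,t)\ge\frac18\sqrt{k/t}$ for $t\ge k$. Theorem~\ref{thm:main} and Appendix~\ref{app:realize} complete the proof.\qed

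\subsection{Proof of Theorem~\ref{thm:main}(a)}

A \emph{labeled list} is a sequence $Z_i=(X_i,Y_i)$ in which the $X_i$ are i.i.d.\ from $P$ and the labels are arbitrary random variables. For any function of labeled points, a bar denotes the maximum of its absolute value over all label arguments.

The first lemma compares the best label of a point in the list with that of a fresh point.

\begin{lemma}\label{lem:fresh}
Let $Z_1,\dots,Z_n$ be a labeled list. Let $X'\sim P$ and $I$ be independent of the list and of each other, with $I$ uniform on a fixed set $R\subset[n]$ of size $k$. Let $V(x,a;z_1,\dots,z_{m-1})$ be symmetric in the $z_i$, where $a$ takes at most $2c$ values. Suppose $\E\bar V^2\le\Lambda^2$ at i.i.d.\ points. Put
\[
G_i(x)=\min_a\ \avg_{w\subset[n]\setminus\{i\},\,|w|=m-1}V(x,a;Z_w).
\]
Then $|\E G_I(X')-\E G_I(X_I)|\le C\Lambda\sqrt{m/k}$.
\end{lemma}

\begin{proof}
Both expectations are at most $\Lambda$ in absolute value, so assume $k\ge2m$. Put $p=\lfloor k/(2m)\rfloor$. Given $I$, draw independent uniform $(m-1)$-subsets $w_1,\dots,w_p$ of $[n]\setminus\{I\}$, and set
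\[
\widehat G(x)=\min_a\frac1p\sum_{l=1}^pV(x,a;Z_{w_l}).
\]
For $x=X_I$ and for $x=X'$, the points $(x,X_{w_l})$ are i.i.d. Bounding the variance for each $a$ gives $\E|\widehat G(x)-G_I(x)|\le2c\Lambda/\sqrt p$ in both cases.

Let $T=\bigcup_lw_l$. Given the subsets, $I$ is uniform on $R\setminus T$, a set of size $k'\ge k/2$. Condition also on $X_T$. The function $\widehat G$ is then one of the functions $\widehat G^\theta$ obtained by putting labels $\theta\in[c]^T$ on $X_T$, and the points $X_i$ with $i\in R\setminus T$ are still i.i.d. Symmetrization, applied to each sign of the difference, gives
\[
|\E\widehat G(X')-\E\widehat G(X_I)|\le\E\,\frac2{k'}\max_\theta\sum_{i\in R\setminus T}\sigma_i\widehat G^\theta(X_i).
\]
The Rademacher average of a minimum of several functions is at most the sum of their Rademacher averages. This follows from $\min(u,v)=\frac12(u+v-|u-v|)$ and the contraction principle~\cite{LT}. So the right side is at most
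\[
\E\,\frac2{k'}\sum_a\frac1p\sum_l\ \max_{\theta\in[c]^{w_l}}\sum_{i\in R\setminus T}\sigma_iV\big(X_i,a;(X_{w_l},\theta)\big).
\]
By~\eqref{eq:massart} and Jensen's inequality, each maximum has conditional expectation at most $\Lambda\sqrt{2mk'\log c}$ given the subsets. The lemma follows.
\end{proof}

Next we treat a fixed kernel. A symmetric function $H$ of $q$ labeled points is \emph{$\Lambda$-sparse} if
\[
\bar H_j(x_1,\dots,x_j):=\E\,\bar H(x_1,\dots,x_j,X_{j+1},\dots,X_q)\le\Lambda m^{j-1}
\]
for $1\le j\le q$ and all $x_1,\dots,x_j$. Let $L_H(f)$ be the mean of $H$ at i.i.d.\ points labeled by $f$. Let $U_H$ be the average of $H$ over all $q$-subsets of a list. Define
\[
V_H(x,a;z_1,\dots,z_{m-1})=\avg_{J\subset[m-1],\,|J|=q-1}H\big((x,a),z_J\big),\qquad
h_i(x,a)=\avg_{w\subset[n]\setminus\{i\}}V_H(x,a;Z_w).
\]
A fraction $O(m^{-j})$ of the pairs $J,J'$ have $|J\cap J'|=j$. Each such pair contributes at most $\E\bar H_{j+1}^2\le\Lambda^2m^j$ to the second moment of $\bar V_H$. Therefore
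\begin{equation}\label{eq:second}
\E\bar V_H^2\le C\Lambda^2 .
\end{equation}

\begin{lemma}\label{lem:sweep}
Let $H$ be $\Lambda$-sparse. Run Algorithm~\ref{alg} from any labeling $\by$, with arbitrary rules $f_s$, each determined before $X'_s$ is drawn. With $h_{I_s}$ computed from the list at step $s$, let
\[
e_s=\E\big[h_{I_s}(X'_s,f_s(X'_s))-\min_ah_{I_s}(X'_s,a)\big].
\]
Then
\[
\E L_H(\hat f)\le\E U_H(\by)+C\Lambda\sqrt{m/n}+\frac qn\sum_se_s .
\]
\end{lemma}

\begin{proof}
Replacing the entry $z$ at position $i$ by $z'$ changes $U_H$ by $\frac qn(h_i(z')-h_i(z))$. At step $s$, condition on $I_1,\dots,I_{s-1}$. The current list is a labeled list, and $I_s$ is uniform on $k=n-s+1$ positions. By Lemma~\ref{lem:fresh} and~\eqref{eq:second}, the expected change is at most $\frac qn(e_s+C\Lambda\sqrt{m/k})$. Summing over $s$, the final list $Z'_s=(X'_s,f_s(X'_s))$ satisfies
\begin{equation}\label{eq:first}
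\E U_H(Z')\le\E U_H(\by)+C\Lambda\sqrt{m/n}+\frac qn\sum_se_s .
\end{equation}

Draw further independent points $X''_s\sim P$, and put $Z''_s=(X''_s,f_s(X''_s))$ with the same rules $f_s$. Index the list by $s$, and replace the $Z'_s$ by the $Z''_s$ one at a time in a new random order. Consider a step at which the set $R$ of unreplaced indices has size $k$. The expected change of $U_H$ is $q/n$ times
\begin{equation}\label{eq:change}
\E\big[V_H(Z''_I;Z_w)-V_H(Z'_I;Z_w)\big],
\end{equation}
where $I$ is uniform on $R$, $w$ is a uniform $(m-1)$-subset of $[n]\setminus\{I\}$, and $Z_w$ denotes the current entries. We claim that~\eqref{eq:change} is at most $C\Lambda\sqrt{m/k}$. By~\eqref{eq:second}, we may assume $k\ge2m$.

Given $w$, the index $I$ is uniform on $R\setminus w$, which has size $k'\ge k/2$. For a fixed $\theta\in[c]^w$ and $s\in R\setminus w$, let
\[
D_s^\theta=V_H\big(Z''_s;(X_w,\theta)\big)-V_H\big(Z'_s;(X_w,\theta)\big).
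\]
Let $\mathcal F_s$ be generated by the initial list, all index choices, and the pairs $(X'_l,X''_l)$ with $l\le s$ or $l\in w$. The rule $f_s$ and the points $X_w$ are $\mathcal F_{s-1}$-measurable, and $X'_s,X''_s$ are i.i.d.\ and independent of $\mathcal F_{s-1}$. So $D_s^\theta$ is conditionally symmetric. As in~\cite{dlP}, the inequality $\cosh u\le e^{u^2/2}$ gives
\[
\E\exp\Big(\lambda\sum_sD_s^\theta-\frac{\lambda^2}2\sum_s(D_s^\theta)^2\Big)\le1\qquad(\lambda>0).
\]
Moreover $|D_s^\theta|\le\bar V_H(X'_s;X_w)+\bar V_H(X''_s;X_w)$ for every $\theta$. Summing over $\theta$ and using Jensen's inequality and~\eqref{eq:second},
\[
\E\max_\theta\sum_sD_s^\theta\le\frac{m\log c}\lambda+C\lambda k'\Lambda^2 .
\]
Optimizing $\lambda$ and dividing by $k'$ proves the claim. Summing over $k$ gives $\E U_H(Z'')\le\E U_H(Z')+C\Lambda\sqrt{m/n}$.

Given the rules, the $Z''_s$ are independent, with laws $\mu_s$ say. Thus the conditional mean of $U_H(Z'')$ is the average of $\int H\,d\mu_{s_1}\cdots d\mu_{s_q}$ over distinct indices, while $L_H(\hat f)$ is the same average over all indices. Each integral is at most $\Lambda$ in absolute value, so the two averages differ by at most $q^2\Lambda/n$. Combining this with~\eqref{eq:first} proves the lemma.
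\end{proof}

We now remove the dependence of $\omega$ on its unlabeled arguments. For $u\in\cX^r$ and $\ell\le n$, the notation $\E_u$ means that $u\sim P^r$, and $\avg_{u\subset A}$ averages over the $r$-subsets of a collection $A$ of points.

\begin{lemma}\label{lem:half}
Let $n\ge4m$ and $m/2\le k<m$. Fix points $x_1,\dots,x_k$. For $u\in\cX^{m-k}$ and $y\in[c]^k$, define
\[
F_u(y)=\avg_{J\subset[k],\,|J|=q}\omega\big((x_J,y_J);x_{[k]\setminus J},u\big).
\]
If $A$ consists of $\lfloor n/2\rfloor$ i.i.d.\ points, then
\[
\E\max_y\Big[\E_uF_u(y)-\avg_{u\subset A}F_u(y)\Big]\le C\tau .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:smooth}, for every $u$ the terms of $F_u$ containing a given $j$ have total sup norm at most $\binom{m-1}{q-1}/\binom kq\le C/m$. Put $t'=\lfloor n/(2m)\rfloor$. Following Hoeffding~\cite{Ho}, write the average over subsets of $A$ as an average, over orderings of $A$, of means over $t'$ disjoint blocks $u_1,\dots,u_{t'}$. For each ordering the blocks are i.i.d. By Jensen's inequality and symmetrization, the expectation is at most
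\[
2\,\E\max_y\frac1{t'}\sum_s\sigma_sF_{u_s}(y)\le C\tau_q(m,t')\le C\tau,
\]
where we used Lemma~\ref{lem:tau}(c) and then Lemma~\ref{lem:tau}(b).
\end{proof}

Let $\ell=\lfloor m/2\rfloor$. For $z$ consisting of $q$ labeled points and $v\in\cX^{m-q-\ell}$, define
\[
H_v(z)=\E_{u\sim P^\ell}\,\omega(z;u,v),\qquad W(z)=\E_vH_v(z).
\]
Then $L=L_W$. If $j$ of the $q$ points are fixed, the other $q-j$ are exchangeable with the $\ell$ points of $u$. So~\eqref{eq:smooth} gives
\[
(\bar H_v)_j\le\binom{m-1}{q-1}\Big/\binom{\ell+q-j}{q-j}\le Cm^{j-1}.
\]
Hence every $H_v$ is $C$-sparse, and so is $W$.

\begin{lemma}\label{lem:context}
For $n\ge4m$, we have $\E\max_\by\big[U_W(\by)-\hL(\by)\big]\le C\tau$.
\end{lemma}

\begin{proof}
The score $\hL(\by)$ is the average of $\omega(Z_J;X_u,X_v)$ over disjoint index sets $J,u,v$ of sizes $q$, $\ell$ and $m-q-\ell$. Let $\hL_1(\by)$ be the average of $H_{X_v}(Z_J)$ over disjoint $J,v$. Split the indices uniformly at random into sets $A$ and $B$, with $|A|=\lfloor n/2\rfloor$. After averaging over the split, drawing some of $J,u,v$ from $A$ and the others from $B$ gives uniformly random disjoint sets. We use this twice.

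First draw $u$ from $A$ and $T=J\cup v$ from $B$. With $F_u$ built on the points $X_T$,
\[
\hL_1(\by)-\hL(\by)=\avg_{(A,B)}\ \avg_{T\subset B}\Big[\E_uF_u(\by_T)-\avg_{u\subset A}F_{X_u}(\by_T)\Big].
\]
Move the maximum over $\by$ inside the two outer averages. The points $X_A$ are independent of $X_T$, so Lemma~\ref{lem:half} with $k=m-\ell$ gives $\E\max_\by[\hL_1-\hL]\le C\tau$.

Next draw $v$ from $A$ and $J$ from $B$. Then $U_W(\by)-\hL_1(\by)$ is the average over splits of $U_D$ evaluated on the sublist $B$, where
\[
D=W-\avg_{v\subset A}H_{X_v}.
\]
Given $X_A$, the kernel $D$ is $C$-sparse and the points $X_B$ are i.i.d. Apply Lemma~\ref{lem:sweep} to $-D$ on $B$, starting from a labeling that maximizes $U_D$ and using rules with $e_s=0$. We obtain a random classifier $f$ with
\[
\E\max_{\by_B}U_D\le\E L_D(f)+C\sqrt{m/n}.
\]
Now let $T$ consist of $k=\ell+q$ fresh points, and build $F_v$ on them. By exchangeability, $L_{H_v}(f)$ is the expectation of $F_v$ when $T$ is labeled by $f$. Hence, for every classifier $f$,
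\[
L_D(f)\le\E_T\max_y\Big[\E_vF_v(y)-\avg_{v\subset A}F_{X_v}(y)\Big].
\]
The right side does not depend on $f$, and its expectation is at most $C\tau$ by Lemma~\ref{lem:half}. Finally, $\sqrt{m/n}\le C\tau$ by Lemma~\ref{lem:tau}(b). Adding the two steps proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $n\le5m$, the claim follows from $|\Phi|\le1$ and $\tau\ge1/(4q\sqrt t)$. Assume $n>5m$. Lemma~\ref{lem:sweep} with $H=W$, followed by Lemma~\ref{lem:context}, gives
\[
\E L(\hat f)\le\E\hL(\by)+C\tau+\frac qn\sum_se_s .
\]
It remains to show that $e_s\le C\tau$ for the rules of Algorithm~\ref{alg}, which do not know $W$. Define
\[
V_\omega(x,a;z_1,\dots,z_{m-1})=\avg_{J\subset[m-1],\,|J|=q-1}\omega\big((x,a),z_J;x_{[m-1]\setminus J}\big).
\]
By~\eqref{eq:smooth}, $|V_\omega|\le1$. At step $s$, condition on $I_1,\dots,I_s$ and consider the labeled list of the $n-1$ retained points. Let $\Delta(x,a)$ be the average of $V_\omega-V_W$ over its $(m-1)$-subsets. Let $\Delta_i(x,a)$ be the same average over the subsets that omit $i$.

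The terms of $\hL$ that involve the new label $a$ form a positive multiple of the average of $V_\omega(x,a;\cdot)$, so $f_s$ minimizes that average. Also $\Delta=\avg_i\Delta_i$. Therefore
\[
e_s\le2\,\E\max_a|\Delta(X'_s,a)|\le2\,\E\avg_i\max_a|\Delta_i(X'_s,a)|.
\]
Apply Lemma~\ref{lem:fresh} to the retained list, with $R$ the set of all its indices. Use the function $\eta\,(V_\omega-V_W)$ and the $2c$ values $(a,\eta)\in[c]\times\{\pm1\}$. This gives
\[
e_s\le2\,\E\avg_i\max_a|\Delta_i(X_i,a)|+C\sqrt{m/n}.
\]
To bound the first term, enlarge each label to a triple $(y_i,a_i,\eta_i)$ and consider
\[
\omega'=\frac1q\sum_{i=1}^q\eta_i\,\omega\big((x_i,a_i),(x_l,y_l)_{l\le q,\,l\ne i};\,x_{q+1},\dots,x_m\big).
\]
This defines a $q$-local criterion with $2c^2$ labels. Let $\hL'$ be its score and $W'$ its population kernel. When the $y_i$ are the labels of the retained list,
\[
U_{W'}-\hL'=-\avg_i\eta_i\Delta_i(X_i,a_i).
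\]
Maximizing over the $a_i$ and $\eta_i$, and applying Lemma~\ref{lem:context} to $\omega'$ on $n-1$ points, we obtain
\[
\E\avg_i\max_a|\Delta_i(X_i,a)|\le C\tau_q\big(m,\lceil(n-1)/m\rceil\big)\le C\tau .
\]
Hence $e_s\le C\tau$, which completes the proof.
\end{proof}

\end{document}
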